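\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{Triangular Flows without Chaining:\\ A Short Proof of Statistical Consistency\\ and Convergence Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triangular flows model a distribution through the Knothe-Rosenblatt map that carries it to a reference density. Irons, Scetbon, Pal, and Harchaoui proved that the Kullback-Leibler estimator of this map is consistent, and bounded its rate of convergence by metric entropy and chaining. We give a self-contained proof of their theorem, about a page long, from Taylor's formula and the variance of a sample mean. Averaging Taylor's formula over its base point replaces the supremum over all smooth losses by finitely many fixed kernels. One truncation of these kernels then yields all three regimes of convergence. The argument applies to every dimension, smoothness order, and convex support, and it lowers the factor $\log n$ of the critical regime to $\sqrt{\log n}$.
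\end{abstract}

\section{Introduction}
\label{sec:intro}

A triangular flow represents a probability density $f$ on $\R^d$ by a map with triangular Jacobian that transports $f$ to a simpler density $g$. The canonical such map is the \emph{Knothe-Rosenblatt (KR) map} $S^*$ \cite{knothe,rosenblatt}, which satisfies
\[
S^*\#f=g .
\]
It can be learned from a sample of $f$ by minimizing an empirical Kullback-Leibler (KL) objective \cite{spantini}; see \cite{survey} for a recent review.

The main theorem of Irons, Scetbon, Pal, and Harchaoui \cite[Theorem 3.5]{irons} concerns $s$-smooth densities on convex compact sets. It states that near-minimizers of this objective, over a bounded class of smooth maps containing $S^*$, are consistent. Their expected KL loss is at most of order $n^{-1/2}$, $n^{-1/2}\log n$, or $n^{-s/d}$ according as $d<2s$, $d=2s$, or $d>2s$. The difficulty lies in a uniform law of large numbers over the losses. In \cite{irons} it is derived from an entropy estimate for smooth functions and two chaining inequalities. The other standard routes to such a law use wavelet or Fourier expansions.

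\paragraph{Contributions.}
We prove the theorem with none of these tools. Taylor's formula, averaged over its base point, is Sobolev's classical identity
\[
h(x)=\sum_{|\alpha|\le s}\int K_\alpha(x,w)\,D^\alpha h(w)\,dw,
\qquad |K_\alpha(x,w)|\lesssim |x-w|^{s-d}\quad (s\le d).
\]
The kernels do not depend on $h$, so it is enough to control the sample mean of $K_\alpha(X,w)$ for one $w$ at a time. The singularity $|x-w|^{s-d}$ is always integrable, and it is square integrable exactly when $d<2s$. This accounts for the three regimes. The proof, given in full in Sections \ref{sec:kernel-proof} and \ref{sec:consistency-proof}, needs no covering, symmetrization, exponential inequality, basis, or extension of functions beyond the support.

The result holds for a larger class of maps than in \cite{irons}, whether or not the class contains $S^*$. This is useful because, as we show by example, the assumptions of \cite{irons} do not by themselves place $S^*$ in such a class. We also recover uniform consistency and the Sobolev-type rates in a few lines each.

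\section{Triangular Flows}
\label{sec:krmap}

\paragraph{Knothe-Rosenblatt rearrangement.}
A map $S=(S_1,\dots,S_d)$ is \emph{upper triangular} if each $S_k$ depends on $(x_k,\dots,x_d)$ only. It is \emph{monotone} if, in addition, $S_k$ is non-decreasing in $x_k$. Given Lebesgue densities $f$ and $g$, there is a monotone upper triangular map $S^*$ with $S^*\#f=g$, and it is unique up to an $f$-null set \cite{bogachev}. Let $f_k$ and $F_k$ be the conditional density and cdf of $x_k$ given $x_{k+1},\dots,x_d$ under $f$, and put $F=(F_1,\dots,F_d)$. Define $g_k$, $G_k$, and $G$ from $g$ in the same way. Then $S^*$ is found by solving $G\circ S^*=F$, starting from the last coordinate.

\paragraph{Kullback-Leibler objective.}
Let $P$ be the law with density $f$, and write $Ph=\int h\,dP$ and $D_k=\partial/\partial x_k$. The loss of a smooth upper triangular map with $D_kS_k>0$ is
\begin{equation}
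\psi_S=\log f-\log (g\circ S)-\sum_{k=1}^d\log D_kS_k .
\label{eq:loss}
\end{equation}
For all the maps considered below, a change of variables gives (see Section \ref{sec:kl-proof})
\begin{equation}
P\psi_S=\KL(S\#f\,|\,g)\ge 0 .
\label{eq:kl}
\end{equation}

\subsection{Statistical estimator of the KR map}

Let $P_n$ be the empirical measure of $n\ge2$ independent draws from $P$. An estimator $S^n$ is chosen in a hypothesis class $\cH$ so as to make $P_n\psi_{S^n}$ small. Its optimization error is
\[
R_n=P_n\psi_{S^n}-\inf_{S\in\cH}P_n\psi_S .
\]
We put $\Psi=\{\psi_S:S\in\cH\}$ and $\|P_n-P\|_\Psi=\sup_{\psi\in\Psi}|(P_n-P)\psi|$. As in \cite{irons}, expectations and probabilities are outer ones wherever measurability fails. The symbol $\lesssim$ hides a constant that does not depend on $n$.

\section{Statistical Consistency}
\label{sec:consistency}

We work under the three assumptions of \cite{irons}. For a convex compact set $\X$ with non-empty interior, $C^s(\X)$ denotes the continuous functions on $\X$ whose derivatives of order at most $s$ exist in the interior and extend continuously to $\X$. Its norm is $\|h\|_{C^s}=\max_{|\alpha|\le s}\|D^\alpha h\|_\infty$.

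\begin{assumption}
\label{a:compact}
The support $\X$ of $f$ and the support $\Y$ of $g$ are convex and compact.
\end{assumption}

\begin{assumption}
\label{a:positive}
We have $\inf_\X f>0$ and $\inf_\Y g>0$.
\end{assumption}

\begin{assumption}
\label{a:smooth}
For some integer $s\ge1$, we have $f\in C^s(\X)$ and $g\in C^s(\Y)$.
\end{assumption}

\subsection{Smoothness classes and an integral representation}

\begin{definition}
\label{def:class}
For $M\ge1$, let $\cS(s,M)$ be the set of upper triangular maps $S:\X\to\Y$ such that, for every $k$, the functions $S_k$ and $D_kS_k$ belong to $C^s(\X)$ and
\[
\|S_k\|_{C^s}\le M,\qquad \|D_kS_k\|_{C^s}\le M,\qquad D_kS_k\ge 1/M .
\]
\end{definition}

A class of this form appears in \cite{wang}. The class $\cT(s,d,M)$ of \cite{irons} has the same lower bound on $D_kS_k$. It asks for continuous derivatives with $\|D^\alpha S_k\|_\infty\le M$ whenever $\alpha_k\le s+1$ and $\alpha_j\le s$ for all $j>k$. Hence
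\begin{equation}
\cS(sd,M)\subseteq\cT(s,d,M)\subseteq\cS(s,M).
\label{eq:inclusion}
\end{equation}

In place of an entropy estimate we use Sobolev's representation; see \cite{dupont} and \cite[Chapter 4]{brenner}. The Supplement includes its short proof.

\begin{prop}
\label{prop:kernel}
Let $\X\subset\R^d$ be convex and compact with positive volume, and let $1\le s\le d$. There are Borel functions $K_\alpha$ on $\X\times\X$, for $|\alpha|\le s$, and a constant $A=A(\X,s)$ such that $|K_\alpha(x,w)|\le A|x-w|^{s-d}$ for $x\ne w$, and
\begin{equation}
h(x)=\sum_{|\alpha|\le s}\int_\X K_\alpha(x,w)\,D^\alpha h(w)\,dw
\qquad\text{for all } h\in C^s(\X),\ x\in\X .
\label{eq:rep}
\end{equation}
\end{prop}

\subsection{Statistical consistency}

All our rates are expressed through the sequence
\[
r_n=\begin{cases}
n^{-1/2}, & d<2s,\\
n^{-1/2}\sqrt{\log n}, & d=2s,\\
n^{-s/d}, & d>2s.
\end{cases}
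\]
When $P_n-P$ is applied to \eqref{eq:rep}, it acts on the kernels alone. A single random variable therefore controls all smooth functions at once.

\begin{lemma}
\label{lem:rate}
Let $P$ be any probability measure on a convex compact set $\X\subset\R^d$ of positive volume, and let $s\ge1$ be an integer. There is a measurable function $\Delta_n\ge0$ of the sample such that
\[
|(P_n-P)h|\le\|h\|_{C^s}\,\Delta_n\quad\text{for all }h\in C^s(\X),
\qquad\text{and}\qquad \E\Delta_n\le C(\X,s)\,r_n .
\]
\end{lemma}

\begin{rmq}
For $\X=[0,1]$ and $s=1$, the kernels are $K_0=1$ and $K_1(x,w)=w-\mathbf 1\{x<w\}$. Then $\Delta_n$ is the $L^1$ distance between the empirical and true cdfs, and the lemma is the familiar bound obtained by integrating by parts.
\end{rmq}

The losses are bounded in $C^s(\X)$ by the chain rule, and the main theorem follows.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{a:compact}--\ref{a:smooth}, let $\cH$ be any non-empty subset of $\cS(s,M)$, let $S^n\in\cH$, and put $L=\inf_{S\in\cH}P\psi_S$.
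\begin{enumerate}
\item If $R_n=o_P(1)$, then $P\psi_{S^n}\to L$ in probability.
\item If $\E R_n\lesssim\E\|P_n-P\|_\Psi$, or more generally if $\E R_n\lesssim r_n$, then $\E[P\psi_{S^n}]-L\lesssim r_n$.
\end{enumerate}
If $S^*\in\cH$, then $L=0$, and the two conclusions read
\[
\KL(S^n\#f\,|\,g)\stackrel{p}{\to}0
\qquad\text{and}\qquad
\E\,\KL(S^n\#f\,|\,g)\lesssim r_n .
\]
\end{theorem}

In \cite{irons}, $M^*$ denotes a radius for which $S^*\in\cT(s,d,M^*)$. By \eqref{eq:inclusion} we may take $\cH=\cT(s,d,M^*)$. This gives \cite[Theorem 3.5]{irons}, with $\sqrt{\log n}$ in place of $\log n$.

\paragraph{Choice of the radius.}
Lemma A.5 of \cite{irons} asserts that such an $M^*$ always exists. In fact its existence depends on the shape of the supports.

\begin{prop}
\label{prop:radius}
\begin{enumerate}
\item Suppose that Assumptions \ref{a:compact}--\ref{a:smooth} hold and that $\X$ and $\Y$ are products of intervals. Then $S^*\in\cS(s,M)$ for all large $M$. If moreover $f$ and $g$ are of class $C^{sd}$, then $S^*\in\cT(s,d,M)$ for all large $M$.
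\item Let $f$ be uniform on the unit disc and $g$ uniform on $[0,1]^2$, so that Assumptions \ref{a:compact}--\ref{a:smooth} hold for every $s$. Then $P\psi_S\ge 1/(32M^6)$ for every $S\in\cS(s,M)$.
\end{enumerate}
\end{prop}

In the second case no estimator with values in a fixed class $\cT(s,d,M)$ is consistent. The membership $S^*\in\cT(s,d,M^*)$ must therefore be read as a hypothesis of \cite[Theorem 3.5]{irons}. Theorem \ref{thm:main} loses no valid case by this reading. Indeed, $P\psi_{S^n}\ge L$ always, so consistency is possible only if $L=0$, and then the theorem gives both consistency and the rate.

\paragraph{Uniform convergence.}
Convergence of the maps themselves \cite[Theorem 3.6]{irons} follows by the compactness argument of that paper, in which Pinsker's inequality can replace lower semicontinuity of KL.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, if $S^*\in\cH$ and $R_n=o_P(1)$, then $\sup_\X|S^n-S^*|\to0$ in probability.
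\end{corollary}

\begin{proof}
Let $U^j\in\cH$ be deterministic maps with $P\psi_{U^j}\to0$. They are uniformly bounded and uniformly Lipschitz, so every subsequence has a further subsequence with a uniform limit $U$. This limit is continuous, monotone, and upper triangular. Along that subsequence, $U^j\#f$ tends weakly to $U\#f$, and it tends to $g$ in total variation by Pinsker's inequality. Thus $U\#f=g$, and $U=S^*$ on $\X$ by uniqueness and continuity. It follows that $U^j\to S^*$ uniformly.

Consequently, for each $\epsilon>0$ there is an $\eta>0$ such that $S\in\cH$ and $P\psi_S<\eta$ imply $\sup_\X|S-S^*|<\epsilon$. Theorem \ref{thm:main} shows that $P\psi_{S^n}<\eta$ with probability tending to one.
\end{proof}

\section{Log-Concavity and Jacobian Flows}
\label{sec:further}

\paragraph{Sobolev-type rates under log-concavity.}
Following \cite{irons}, put $\|S\|_{H^{1,2}_f}^2=\sum_kP\big(S_k^2+(D_kS_k)^2\big)$. The strong convexity argument behind \cite[Theorem 4.1]{irons} transfers our rate to this norm.

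\begin{corollary}
\label{cor:sobolev}
In the setting of Theorem \ref{thm:main}, suppose that $S^*\in\cH$, that $\E R_n\lesssim r_n$, and that $-\log g$ is $m$-strongly convex on $\Y$ for some $m>0$. Then $\E\|S^n-S^*\|_{H^{1,2}_f}^2\lesssim r_n$.
\end{corollary}

\paragraph{Jacobian flows.}
Parts 1 and 2 of Theorem \ref{thm:main} use only one property of $\cH$, namely that its losses are bounded in $C^s(\X)$. Keep Assumptions \ref{a:compact}--\ref{a:smooth}, let $\X=\Y$ be the unit ball, and consider the flows
\[
S=U^\ell\circ\Sigma^\ell\circ\dots\circ U^1\circ\Sigma^1
\]
of fixed depth $\ell$, where $U^j\in\cS(s,M)$ and the $\Sigma^j$ are orthogonal. Their losses $\log f-\log(g\circ S)-\log|\det JS|$ are bounded in $C^s(\X)$ by the chain rule. Both parts therefore hold for these flows, as in \cite[Theorem 4.6]{irons}, even when the $\Sigma^j$ are learned from the data.

\section{Discussion}
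\label{sec:discussion}

\paragraph{Related work.}
The consistency theorem and its reduction to a uniform law of large numbers are due to Irons et al.\ \cite{irons}. They obtain that law from the entropy bounds of \cite{nickl} and the maximal inequalities of \cite{dudley,vdvw}. Wang and Marzouk \cite{wang} combine entropy bounds with a localized likelihood analysis. For exact minimizers on the cube, a product reference density, and $d<2s$, they obtain the faster rate $n^{-2s/(2s+d)}$ in probability. Their result does not cover $d\ge2s$, and our argument does not recover their rate.

The rates in Lemma \ref{lem:rate} are not new. With $\log n$ in the critical case, Schreuder \cite{schreuder} derives them by chaining. Kloeckner \cite{kloeckner} avoids chaining by expanding the test functions in Daubechies wavelets on $\R^d$. His principle of bounding $(P_n-P)h$ by a quantity free of $h$ is also ours. For $s=1$, Bobkov and Ledoux \cite{bobkov} give a short proof by periodization, Fourier series, and heat kernel smoothing, which attains the sharp $\sqrt{\log n}$ of Ajtai, Koml\'os, and Tusn\'ady \cite{akt}. To apply either expansion here, one would first have to extend the losses beyond $\X$ with control of $s$ derivatives. The recent preprint \cite{riskbias} also obtains $\sqrt{\log n}$ at the critical dimension for smooth classes. It uses an integral kernel whose squared $L^2$ norm is logarithmic, which appears to be the same mechanism as in our critical case.

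Bounding a worst-case integration error by a norm of the error on a kernel is the classical Peano kernel method. Brandolini et al.\ \cite{brandolini} apply it to potential spaces with stratified random nodes, and Girosi \cite{girosi} combines integral representations with learning bounds to study approximation. Iyer and Venkatraman \cite{iyer} treat empirical measures in $W^{-\alpha,p}$, $p>1$, through the heat kernel. Our truncation is the one used in the weak law of large numbers \cite{feller}. What we add is the observation that Sobolev's kernel, measured in $L^1$ and truncated once, proves the whole theorem of \cite{irons} directly on the convex support.

\paragraph{Conclusion.}
The consistency and the three convergence regimes of the KL estimator follow from Taylor's formula and a variance computation. The regime is decided by the integral $\int u^{2s-d-1}du$ near zero. We have not treated the results of \cite{irons} on direction-dependent smoothness, which would require a different kernel.

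\clearpage
\appendix

In this Supplement, Section \ref{sec:kl-proof} recalls why the population loss is a KL divergence. Sections \ref{sec:kernel-proof} and \ref{sec:consistency-proof} prove the main theorem. Sections \ref{sec:radius-proof} and \ref{sec:sobolev-proof} prove the complementary statements, on which the main theorem does not depend.

\section{Detailed proofs}

\subsection{Kullback-Leibler objective}
\label{sec:kl-proof}

\begin{proof}[Derivation of \eqref{eq:kl}]
Let $S\in\cS(s,M)$. If $k$ is the last coordinate in which two points of $\X$ differ, then $S_k$ is strictly monotone along the segment joining them. So $S$ is injective. Its Jacobian determinant $\prod_kD_kS_k$ is positive, so $S$ is a diffeomorphism from the interior of $\X$ onto an open subset of $\R^d$ contained in $\Y$. The density $q$ of $S\#f$ thus satisfies $q\circ S=f/\prod_kD_kS_k$, and $\KL(q\,|\,g)=P\big[\log(q/g)\circ S\big]=P\psi_S$.
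\end{proof}

\subsection{Integral representation}
\label{sec:kernel-proof}

Write $V$ for the volume of $\X$ and $\rho$ for its diameter.

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
For $x,z\in\X$, Taylor's formula at $z$ reads
\[
h(x)=\sum_{|\alpha|<s}\frac{(x-z)^\alpha}{\alpha!}D^\alpha h(z)
+s\sum_{|\alpha|=s}\frac{(x-z)^\alpha}{\alpha!}\int_0^1t^{s-1}D^\alpha h\big(x+t(z-x)\big)\,dt .
\]
Average over $z\in\X$. The terms with $|\alpha|<s$ already have the form \eqref{eq:rep}, with $K_\alpha(x,w)=(x-w)^\alpha/(\alpha!\,V)$. These kernels are bounded, which suffices because $|x-w|^{s-d}\ge\rho^{s-d}$.

In a term with $|\alpha|=s$, fix $t$ and substitute $w=x+t(z-x)$, a point of $\X$ by convexity. Since $dz=t^{-d}dw$ and $(x-z)^\alpha=t^{-s}(x-w)^\alpha$, this term takes the form \eqref{eq:rep} with
\[
K_\alpha(x,w)=\frac{s\,(x-w)^\alpha}{\alpha!\,V}\int_0^1\mathbf 1\Big\{x+\frac{w-x}{t}\in\X\Big\}\,\frac{dt}{t^{d+1}}
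\qquad(w\neq x),
\]
and $K_\alpha(x,x)=0$. The indicator vanishes for $t<|x-w|/\rho$, so the integral is at most $\rho^d|x-w|^{-d}/d$. Hence $|K_\alpha(x,w)|\le(\rho^d/V)\,|x-w|^{s-d}$. This bound is integrable in $w$, which justifies exchanging the integrals in $t$ and $w$.
\end{proof}

\subsection{Statistical consistency}
\label{sec:consistency-proof}

\subsubsection{Proof of Lemma \ref{lem:rate}}

\begin{proof}
We may assume $s\le d$, since lowering a larger $s$ to $d$ does not increase $\|h\|_{C^s}$ and leaves $r_n=n^{-1/2}$ unchanged. Put
\[
\Delta_n=\sum_{|\alpha|\le s}\int_\X\big|(P_n-P)K_\alpha(\cdot,w)\big|\,dw .
\]
As $\sup_x\int_\X|K_\alpha(x,w)|\,dw<\infty$, Fubini's theorem lets us apply $P_n-P$ under the integrals in \eqref{eq:rep}. This gives $|(P_n-P)h|\le\|h\|_{C^s}\Delta_n$.

Let $\delta=\rho\,n^{-1/d}$. Split each kernel as $K_\alpha=K'+K''$, where $K'=K_\alpha\mathbf 1\{|x-w|\le\delta\}$. Polar coordinates around $x$ give, uniformly in $x\in\X$,
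\begin{equation}
\int_\X|K'(x,w)|\,dw\lesssim\int_0^\delta u^{s-1}du\le\delta^s,
\qquad
\int_\X K''(x,w)^2\,dw\lesssim\int_\delta^\rho u^{2s-d-1}du .
\label{eq:polar}
\end{equation}
For fixed $w$, use the triangle inequality on $K'$ and the variance of a sample mean on $K''$:
\[
\E\big|(P_n-P)K_\alpha(\cdot,w)\big|\le 2P|K'(\cdot,w)|+\Big(\frac1n\,P\big[K''(\cdot,w)^2\big]\Big)^{1/2}.
\]
Integrate in $w$, applying the Cauchy-Schwarz inequality to the last term. By Fubini's theorem and \eqref{eq:polar},
\[
\E\Delta_n\lesssim n^{-s/d}+\Big(\frac1n\int_\delta^\rho u^{2s-d-1}du\Big)^{1/2},
\]
with a constant depending only on $\X$ and $s$. The integral is $O(1)$ if $d<2s$, equals $(\log n)/d$ if $d=2s$, and is $O(n^{1-2s/d})$ if $d>2s$. In each case $\E\Delta_n\lesssim r_n$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By the assumptions, $\log f\in C^s(\X)$ and $\log g\in C^s(\Y)$. For $S\in\cH$, the functions $S_k$ and $D_kS_k$ have $C^s$ norm at most $M$, and $D_kS_k$ takes values in $[1/M,M]$, where the logarithm is smooth. The chain rule applied to \eqref{eq:loss} therefore gives $\|\psi_S\|_{C^s}\le B$, with $B$ depending only on $f,g,s,d,M$. By Lemma \ref{lem:rate},
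\begin{equation}
\|P_n-P\|_\Psi\le B\Delta_n,\qquad \E\Delta_n\lesssim r_n .
\label{eq:sup}
\end{equation}
For every $S\in\cH$ we have $P_n\psi_{S^n}\le P_n\psi_S+R_n$, and so $P\psi_{S^n}\le P\psi_S+R_n+2B\Delta_n$. Taking the infimum over $S$ yields
\[
0\le P\psi_{S^n}-L\le R_n+2B\Delta_n .
\]
Part 1 follows because $\Delta_n\to0$ in probability, by Markov's inequality. In part 2, either hypothesis gives $\E R_n\lesssim r_n$ by \eqref{eq:sup}, and we take expectations. Finally, if $S^*\in\cH$, then $L=0$ by \eqref{eq:kl}.
\end{proof}

\subsection{Choice of the radius}
\label{sec:radius-proof}

\begin{proof}[Proof of Proposition \ref{prop:radius}]
The first part is standard; compare \cite[Proposition 2.1]{wang}. On a product of intervals, the marginals of $f$ and $g$ are integrals over fixed boxes, so they are positive and of class $C^s$. Hence $f_k$ and $g_k$ are positive and of class $C^s$, and $F$ and $G$ are of class $C^s$.

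Solving one coordinate at a time shows that $F$ and $G$ are homeomorphisms onto $[0,1]^d$ that map interior onto interior. Moreover, $\det JG=\prod_kg_k=g$ is bounded away from zero. The inverse function theorem gives $J(G^{-1})=(JG)^{-1}\circ G^{-1}$, and by induction $G^{-1}$ is of class $C^s$ up to the boundary. So is $S^*=G^{-1}\circ F$. Differentiating $G_k\circ S^*=F_k$ in $x_k$ gives
\[
D_kS^*_k=f_k/(g_k\circ S^*),
\]
which is positive and of class $C^s$ on $\X$. By compactness, $S^*\in\cS(s,M)$ for all large $M$. The statement about $\cT(s,d,M)$ follows by replacing $s$ with $sd$ and using \eqref{eq:inclusion}.

For the second part, let $S\in\cS(s,M)$ and $\epsilon=1/(4M^2)$, and consider the strip
\[
Q=[0,1]\times[S_2(1-\epsilon),S_2(1)]\subseteq\Y .
\]
Its mass under $g$ is at least $\epsilon/M$. Its preimage under $S$ is the cap $\{x\in\X:x_2\ge1-\epsilon\}$, whose mass under $f$ is at most $2\epsilon\sqrt{2\epsilon}/\pi\le\epsilon^{3/2}$. The total variation distance between $S\#f$ and $g$ is therefore at least $\epsilon/M-\epsilon^{3/2}=1/(8M^3)$. Pinsker's inequality gives $P\psi_S\ge1/(32M^6)$.
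\end{proof}

\subsection{Sobolev rates under log-concavity}
\label{sec:sobolev-proof}

\begin{proof}[Proof of Corollary \ref{cor:sobolev}]
Let $c=\min\{m,M^{-2}\}$. Both $-\log g$ on $\Y$ and $-\log$ on $[1/M,M]$ are $c$-strongly convex. The midpoint $\bar S=(S^n+S^*)/2$ lies in $\cS(s,M)$ because $\Y$ is convex. Applying strong convexity pointwise in \eqref{eq:loss} and integrating, we get
\[
0\le P\psi_{\bar S}\le\tfrac12P\psi_{S^n}+\tfrac12P\psi_{S^*}-\tfrac c8\,\|S^n-S^*\|_{H^{1,2}_f}^2 .
\]
Since $P\psi_{S^*}=0$, this gives $\|S^n-S^*\|_{H^{1,2}_f}^2\le(4/c)\,P\psi_{S^n}$. Take expectations and apply Theorem \ref{thm:main}.
\end{proof}

\end{document}
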